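\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amsthm,amssymb,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Xreg}{\mathcal{X}_{\mathrm{reg}}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Hor}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Roots}{\mathcal{R}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
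\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ord}{ord}

\title{Computational Sufficiency without Groups:\\
Analytic Losses, Finite Sublinear Penalties,\\
and Isoparametric Families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a penalized likelihood estimator can be computed from the
penalized least squares estimator by a map that does not depend on the tuning
parameter. The penalty may be any finite sublinear function. The loss may be
generated by any closed convex function that is analytic, with positive
definite Hessian, on an open domain containing the origin. No symmetry is
assumed. We show that every such penalty comes with a notion of spectrum,
defined by a possibly trivial isoparametric family. The penalty is the sum of
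a linear term, arbitrary penalties on blocks whose spectrum is their Euclidean
norm, and a polyhedral function of the spectrum. A loss reduces to least
squares if and only if its generator depends only on the spectrum and
satisfies one Neumann condition for each edge of the polyhedral term. Some of
these reductions come from no group. As consequences we find all finite
sublinear penalties that admit the reduction for a given i.i.d.\ exponential
family, and all losses of the above kind that admit it for a given generalized
group lasso penalty.
\end{abstract}

\section{Introduction}

A penalized likelihood estimator is specified by a model and a penalty. Fast
solvers are usually written for one model, the Gaussian.
\begin{quote}
For which models and penalties is the Gaussian fit all that we need?
\end{quote}
In the terminology of \citet{vu-a}, we are asking when least squares is
computationally sufficient. This paper gives a necessary and sufficient
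condition, for analytic models and finite sublinear penalties, when the
conversion between the two fits may not depend on the tuning parameter.

\subsection{Motivation}

Let $x\in\Real^n$ be a sequence of counts, let
$h(\theta)=\sum_j|\theta_{j+1}-\theta_j|$, and consider the Poisson fused lasso
\begin{equation}\label{eq:poisson}
  \min_\theta\ \sum_j\big(e^{\theta_j}-x_j\theta_j\big)+t\,h(\theta).
\end{equation}
Its solution, when there is one, is the entrywise logarithm of the solution of
\begin{equation}\label{eq:ls}
  \min_\theta\ \tfrac12\norm{x-\theta}^2+t\,h(\theta)
\end{equation}
\citep{dumbgen}. Similar facts hold for isotonic regression \citep{barlow} and
for submodular penalties \citep{fujishige,bach}.

\citet{vu-b} explained such reductions by symmetry. A generalized lasso
penalty generates a reflection group, and every loss with an invariant
generator reduces to least squares. This condition is sufficient, so it cannot
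tell us when a reduction is impossible. That paper leaves trend filtering
largely unresolved and proposes the generalized group lasso as an open
direction. It also observes that its symmetry does not cover weighted losses,
for which reductions are known.

The converses that we know of in the literature fix a symmetry in advance and
require the reduction for a whole class of losses. \citet{kruglyak}
characterized the compact convex sets on which all losses $\sum_jf(y_j-x_j)$,
$f$ convex, have a common minimizer for every $x$. \citet{kirisits} identified
these sets as submodular base polytopes, and \citet{schoot} proved related
characterizations, including signed versions. In practice we have a single
model, which may have no evident symmetry. That is the case studied here.

\subsection{What is proved}

Consider the loss $\phi(\theta)-\ip{x}{\theta}$, where $\phi$ is closed,
convex, and analytic with positive definite Hessian on an open domain
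containing $0$. Let $h$ be finite and sublinear. This includes every seminorm
and excludes hard constraints.

The main result, Theorem~\ref{thm:main}, says that $h$ admits an orthogonal
splitting of the space into blocks, each with a spectrum. The spectrum of a
block is the vector itself, or its Euclidean norm (a \emph{round} block), or a
generalization of the list of eigenvalues of a symmetric matrix. If
$\lambda(\theta)$ collects the spectra, then
\[
  h(\theta)=\ip{c}{\theta}+\sum_{i\ \mathrm{round}}h_i(\theta_i)
  +\max_{b\in P}\ip{b}{\lambda(\theta)}
\]
for sublinear functions $h_i$ and a polytope $P$. The loss reduces to least
squares exactly when $\phi=\psi\circ\lambda$ and, for each edge $e$ of $P$,
the derivative of $\psi$ along $e$ vanishes on the hyperplane $e^\perp$.

So the curved and polyhedral parts of a penalty behave differently. The curved
part forces the generator to be constant along an isoparametric family of
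submanifolds. Such families are mostly orbits of groups, but not always. The
polyhedral part asks only for a first order condition, which is much weaker
than invariance under reflections.

Two further results show that, within the same class of losses and penalties,
the answer is not an artifact of how the question was posed. Allowing an
arbitrary convex penalty in \eqref{eq:ls} to reproduce the fitted means gains
only a recentering (Proposition~\ref{prop:other-penalty}). Using another model
in place of the Gaussian cannot serve more functionally independent losses,
with a common mean at the origin, than weighted least squares does
(Theorem~\ref{thm:other-loss}).

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:algebra} turns the
reduction into a differential equation. Section~\ref{sec:spectral} introduces
spectra and states the main theorem, which is proved in
Sections~\ref{sec:existence} and~\ref{sec:shape}.
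Section~\ref{sec:consequences} works out consequences, and
Section~\ref{sec:discussion} examines the assumptions. Supporting proofs are
in Appendix~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Expofam-type estimators}

Let $\X$ be a Euclidean space of dimension $n$. A \emph{penalty} is a finite
sublinear function on $\X$. Equivalently, it is the support function
$h(\theta)=h_C(\theta)=\max_{z\in C}\ip{z}{\theta}$ of a nonempty compact
convex set $C$.

\begin{definition}
A \emph{regular generator} is a closed convex function
$\phi:\X\to\Real\cup\{+\infty\}$ whose domain $\Theta$ is open and contains
$0$, and which is real analytic with positive definite Hessian on $\Theta$.
\end{definition}

The log-partition function of a minimal regular exponential family with finite
base measure is an example. So is
\begin{equation}\label{eq:convexify}
  p(\theta)+M\big(\norm{\theta}^2+\norm{\theta}^{2d}\big)
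\end{equation}
for any polynomial $p$ of degree at most $2d$, once $M$ is large.

The gradient of a regular generator is an analytic diffeomorphism from $\Theta$
onto the interior of the convex set $\dom\phi^*$, with inverse $\nabla\phi^*$
\citep[Theorems 26.1 and 26.5]{rockafellar}. Two regular generators that agree
near $0$ are equal. Indeed, they agree on the intersection of their domains by
analyticity, and each tends to $+\infty$ at the boundary of its own domain.

For $t>0$ put
\[
  T_t(x)=\argmin_\theta\ \phi(\theta)-\ip{x}{\theta}+t\,h(\theta),\qquad
  U_t(x)=\argmin_y\ \tfrac12\norm{x-y}^2+t\,h(y).
\]
The set $T_t(x)$ has at most one element, and we regard $U_t(x)$ as a point.
For $\theta\in\Theta$ the optimality conditions are
\begin{equation}\label{eq:kkt}
  \theta\in T_t(x)\iff x-\nabla\phi(\theta)\in t\,\partial h(\theta),\qquad
  y=U_t(x)\iff x-y\in t\,\partial h(y).
\end{equation}

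\begin{definition}\label{def:reducible}
The generator $\phi$ is \emph{reducible} for $h$ if there is a set-valued map
$R$ such that $T_t(x)=R(U_t(x))$ for all $x\in\X$ and $t>0$.
\end{definition}

This is computational sufficiency of $U_t$ for $T_t$, with one conversion for
the whole regularization path. Some such restriction is needed. If $C$ is
strictly convex, then $U_t$ is injective outside $tC$, so a map that knows $t$
could recover $x$ there and solve the original problem from scratch.

\subsection{Derivatives of the penalty}

The subdifferential $\partial h(\theta)$ is the face of $C$ exposed by
$\theta$. It is the convex hull of the limits of $\nabla h$ along sequences
that tend to $\theta$ and avoid any prescribed null set
\citep[Theorem 2.5.1]{clarke}. Hence, for a diffeomorphism $\Psi$ between open
subsets of $\X$,
\begin{equation}\label{eq:ae}
  \nabla h\circ\Psi=\nabla h\ \text{ almost everywhere}
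  \quad\Longrightarrow\quad
  \partial h\circ\Psi=\partial h\ \text{ everywhere}.
\end{equation}
Higher derivatives of nonsmooth functions are taken in the sense of
distributions. The Hessian $\nabla^2h$ is a positive semidefinite
matrix-valued measure \citep[Section 6.3]{evans}.

\section{From computational sufficiency to an algebra of polynomials}
\label{sec:algebra}

Fix a penalty $h$. The three lemmas in this section are proved in
Appendix~\ref{sec:proofs}. The first shows that there is only one candidate
for the map $R$.

\begin{lemma}\label{lem:faces}
For a regular generator $\phi$ the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $\phi$ is reducible.
\item For one $t>0$, or equivalently for all $t>0$,
\begin{equation}\label{eq:plugin}
  T_t(x)=\argmin_\theta\ \phi(\theta)-\ip{U_t(x)}{\theta}
  \quad\text{for all }x\in\X.
\end{equation}
\item $\partial h(\nabla\phi(\theta))=\partial h(\theta)$ for all
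$\theta\in\Theta$.
\end{enumerate}
\end{lemma}

Condition (c) has a linear, infinitesimal version. Call a smooth vector field
$Y$ on an open set \emph{null} if $(\nabla^2h)Y=0$ there. Linear combinations
of null fields with smooth coefficients are null.

\begin{lemma}\label{lem:null}
\begin{enumerate}[label=(\alph*)]
\item If $Y$ is smooth and
$\partial h(\theta)\subseteq\partial h(Y(\theta))$ on an open set, then $Y$ is
null there.
\item $\partial h$ is constant along the integral curves of a null field,
which may depend smoothly on time.
\item If $Y$ is analytic and null near $0$, then every homogeneous term of its
Taylor series is null on $\X$.
\end{enumerate}
\end{lemma}

Thus the gradient of a reducible generator is null, and the homogeneous terms
of the generator belong to
\[
  \A=\{\,p\in\Real[\X]\ :\ (\nabla^2h)\nabla p=0\,\}.
\]
For an exponential family these terms are the cumulants, up to scaling. The set
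$\A$ is an algebra, and it contains $\norm{\theta}^2$ by
Lemma~\ref{lem:null}(a). Further structure comes from the symmetry of third
derivatives.

\begin{lemma}\label{lem:commute}
Let $u$ be a distribution and $f,g$ smooth functions on an open set, with
$(\nabla^2u)\nabla f=(\nabla^2u)\nabla g=0$. Then $\nabla^2u$ commutes with
$\nabla^2f$. If $u$ is smooth, then also
$\nabla^2u\,[\nabla^2f,\nabla^2g]=0$.
\end{lemma}

The gradient of $\ip{\nabla p}{\nabla q}$ is
$(\nabla^2p)\nabla q+(\nabla^2q)\nabla p$. Lemma~\ref{lem:commute} with $u=h$
therefore gives
\begin{equation}\label{eq:closed}
  p,q\in\A\quad\Longrightarrow\quad\ip{\nabla p}{\nabla q}\in\A .
\end{equation}
The invariants of an orthogonal group also satisfy \eqref{eq:closed}. This
property will be our substitute for a group.

\section{Spectral penalties and isoparametric families}\label{sec:spectral}

\subsection{Spectral systems}

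\begin{definition}
A \emph{spectral system} on $\X$ is given by a compact connected submanifold
$L$ on which the norm is constant and which is \emph{isoparametric}: its normal
bundle in $\X$ has a global parallel frame, and the shape operator of each
parallel normal field has constant eigenvalues. A single point is allowed.
\end{definition}

Fix $\omega_0\in L$ and let $\Sigma\subseteq\X$ be the normal space at
$\omega_0$. Its dimension is the \emph{rank} of the system. Parallel transport
gives linear isometries $\iota_\omega:\Sigma\to\X$ onto the normal spaces at
the points $\omega\in L$, and $\iota_\omega\omega_0=\omega$. The subspaces
$\iota_\omega\Sigma$ are called \emph{sections}, and the sets
$L_a=\{\iota_\omega a:\omega\in L\}$ are called \emph{leaves}. We use the
following structure theory, due to \citet{terng}; see also
\citet[Chapter 6]{palais}.

\begin{enumerate}[label=(S\arabic*)]
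\item\label{S1}
There are a finite set $\Roots\subset\Sigma$ of pairwise nonparallel vectors
and an orthogonal splitting $TL=\bigoplus_{\alpha\in\Roots}E_\alpha$ such that
the derivative of $\omega\mapsto\iota_\omega a$ along $v\in E_\alpha$ is
$\ip{\alpha}{a}v$. The reflections $s_\alpha$ across $\alpha^\perp$ are exactly
the reflections of a finite reflection group $W$ on $\Sigma$. Each $E_\alpha$
is the vertical bundle of a fibration of $L$ by round spheres that are totally
geodesic in $L$. The antipodal map $\sigma_\alpha$ of these spheres satisfies
$\iota_{\sigma_\alpha\omega}=\iota_\omega s_\alpha$.

\item\label{S2}
The leaves partition $\X$, and $L_a=L_b$ if and only if $b\in Wa$. Let
$\Sigma_+$ be the chamber on which $\ip{\alpha}{a}\ge0$ for all
$\alpha\in\Roots$, and let $\Sigma_{++}$ be its interior. The \emph{spectrum}
$\lambda(y)$ is the unique $a\in\Sigma_+$ with $y\in L_a$; it is continuous in
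$y$. The map $(\omega,a)\mapsto\iota_\omega a$ is a diffeomorphism from
$L\times\Sigma_{++}$ onto an open set $\Xreg$, whose complement is a finite
union of submanifolds of codimension at least two.

\item\label{S3}
If $\psi$ is a $W$-invariant polynomial on $\Sigma$, then $\psi\circ\lambda$ is
a polynomial on $\X$.

\item\label{S4}
The system is a product over an orthogonal splitting
$\X=\X_0\oplus\X_1\oplus\dots\oplus\X_m$ into \emph{blocks}. The factor of $L$
in $\X_0$ is a point. For $i\ge1$ the factor $L_i$ has tangent spaces spanning
$\X_i$ and an irreducible reflection group. If such a block has rank one, then
$\dim\X_i\ge2$, $L_i$ is a sphere, and the spectrum is the Euclidean norm. We
call these blocks \emph{round}.
\end{enumerate}

Here are some direct consequences. Differentiating
$\iota_{\sigma_\beta\omega}=\iota_\omega s_\beta$ shows that $\sigma_\beta$ maps
$E_\alpha$ onto $E_\gamma$, where $\gamma$ is parallel to $s_\beta\alpha$, and
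scales it by a constant. In particular $\sigma_\beta$ preserves the normalized
volume $d\omega$ of $L$. In the coordinates $(\omega,a)$, Lebesgue measure is
$d\omega\,da$ times a function of $a$.

A function $f$ is \emph{spectral} if it is constant on leaves. Then
$f=\psi\circ\lambda$, where $\psi=f\circ\iota_\omega$ is $W$-invariant. If $f$
is continuously differentiable, its gradient is normal to the leaves in $\Xreg$,
and by continuity
\begin{equation}\label{eq:gradient}
  \nabla f(\iota_\omega a)=\iota_\omega\nabla\psi(a).
\end{equation}
For $b\in\Sigma$ let $\ell_b(y)=\ip{b}{\lambda(y)}$. At $y=\iota_\omega a$ with
$a\in\Sigma_{++}$, \ref{S1} gives
\begin{equation}\label{eq:ell}
  \nabla\ell_b(y)=\iota_\omega b,\qquad
  \nabla^2\ell_b(y)=\sum_{\alpha\in\Roots}
  \frac{\ip{\alpha}{b}}{\ip{\alpha}{a}}\,\Pi_\alpha ,
\end{equation}
where $\Pi_\alpha$ is the orthogonal projection onto $E_\alpha(\omega)$.

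\begin{example}[Vectors]
If $L$ is a point, then $\Sigma=\X$, $W$ is trivial, and $\lambda(y)=y$. We call
this system \emph{trivial}. If $L$ is a product of spheres, then $\lambda(y)$
lists the norms of the blocks of $y$, as in the group lasso.
\end{example}

\begin{example}[Matrices]
Let $L$ be the set of symmetric $d\times d$ matrices with a given list of
distinct eigenvalues. A section consists of the matrices that are diagonal in
some fixed orthonormal basis, $\lambda$ lists the eigenvalues in order, and $W$
permutes them. Singular values arise similarly. These are the standard examples
of convex matrix analysis \citep{lewis}.
\end{example}

\begin{example}[Clifford systems]\label{ex:clifford}
Let $J_0,\dots,J_m$ be symmetric, orthogonal, pairwise anticommuting matrices.
In suitable dimensions the common level sets of $\norm{y}^2$ and
$F(y)=\sum_j\ip{J_jy}{y}^2$ are the leaves of a system of rank two.
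\citet{ferus} showed that in infinitely many cases these leaves are not the
orbits of any group of isometries.
\end{example}

Blocks of rank at least three come from symmetric spaces \citep{thorbergsson}.
Blocks of rank two correspond to isoparametric hypersurfaces of spheres, whose
classification was completed by \citet{chi}: they come from symmetric spaces or
from Example~\ref{ex:clifford}. This makes the theorem below explicit, but we do
not use it in the proof.

\subsection{Normal forms and the main theorem}

\begin{definition}
A \emph{normal form} of $h$ is a spectral system together with a representation
\begin{equation}\label{eq:normal}
  h(\theta)=\ip{c}{\theta}+\sum_{i\ \mathrm{round}}h_{C_i}(\theta_i)
  +h_P(\lambda(\theta)),
\end{equation}
where $c\in\X$, the sets $C_i\subset\X_i$ are compact and convex, and
$P\subset\Sigma$ is a $W$-invariant polytope. A spectral generator
$\phi=\psi\circ\lambda$ satisfies the \emph{edge condition} if, for the
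direction $e$ of every edge of $P$,
\begin{equation}\label{eq:edge}
  \ip{e}{\nabla\psi(a)}=0\quad\text{for all }a\in e^\perp\cap\dom\psi .
\end{equation}
\end{definition}

Every expression \eqref{eq:normal} is a penalty. To see this, note that for
$b\in\Sigma_{++}$ the maximum of $\ip{\cdot}{\theta}$ over $L_b$ is attained at a
point whose section contains $\theta$. So it equals
$\max_{w\in W}\ip{b}{w\lambda(\theta)}=\ell_b(\theta)$. Hence $\ell_b$ is
sublinear for $b\in\Sigma_+$, and so is
$h_P\circ\lambda=\max_{b\in P\cap\Sigma_+}\ell_b$.

Every penalty has some normal form, since for $n\ge2$ we may treat $\X$ as one
round block. The point of the theorem is that a single normal form accounts for
all reducible generators.

\begin{theorem}\label{thm:main}
Every finite sublinear $h$ has a normal form such that, for every regular
generator $\phi$, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
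\item $\phi$ is reducible for $h$.
\item $(\nabla^2h)\nabla\phi=0$ near the origin.
\item $\phi$ is spectral and satisfies the edge condition.
\end{enumerate}
Moreover, for any normal form of $h$, a spectral regular generator is reducible
if and only if it satisfies the edge condition.
\end{theorem}

\section{Existence of a spectral system}\label{sec:existence}

This section constructs the spectrum from the algebra $\A$.

\begin{proposition}\label{prop:existence}
There are a spectral system and a nonzero $\delta\in\A$ such that every member
of $\A$ is spectral and every field $\nabla\ell_b$, $b\in\Sigma$, is null on
$\Xreg\cap\{\delta\ne0\}$.
\end{proposition}

We first show that the level sets of $\A$ are parallel to one another. The
average of $h$ over them is then an affine function on the space of level sets,
and such affine functions split off an isoparametric factor. Several ideas are
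borrowed from geometry. Mean curvature is controlled through focal points as in
\citet{alexandrino}, and averaging is used as in \citet{lytchak}. The splitting
is in the spirit of the rank rigidity theorems of \citet{olmos} and
\citet{discala}. \citet{mendes} relate equidistant partitions to polynomial
algebras that are closed under the Laplacian. We only have \eqref{eq:closed}, so
we argue directly.

\subsection{Level sets}

Let $\Hor(y)=\{\nabla p(y):p\in\A\}$, and let $k$ be the largest dimension of
these spaces. Choose $p_1=\frac12\norm{y}^2$ and $p_2,\dots,p_k\in\A$ with
gradients that are independent at some point. Put
\[
  \pi=(p_1,\dots,p_k),\qquad
  \delta=\det\big(\ip{\nabla p_i}{\nabla p_j}\big)\in\A,\qquad
  \Omega=\{\delta\ne0\}.
\]
On $\Omega$ the $\nabla p_i$ form a basis of $\Hor$, and we call the vectors of
$\Hor$ \emph{horizontal}. A \emph{level} is a connected component of a fibre of
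$\pi|_\Omega$. A smooth function is \emph{basic} if it is constant on levels.
All members of $\A$ are basic. Since $\delta$ and $p_1$ are among them, levels
are closed and bounded, hence compact manifolds.

Each level therefore has a neighborhood, called a \emph{tube}, that $\pi$ fibres
trivially over a ball $B\subset\Real^k$ with levels as fibres. By
\eqref{eq:closed} the inner products $\ip{\nabla p_i}{\nabla p_j}$ are basic. So
$B$ has a metric for which $\pi$ is a Riemannian submersion, and
$\ip{\nabla f}{\nabla g}$ is basic whenever $f$ and $g$ are. We need three
standard facts about Riemannian submersions with flat total space
(\citealp{oneill}; \citealp[Chapter 9]{besse}).
\begin{enumerate}[label=(R\arabic*)]
\item\label{R1} A segment in the tube that is horizontal at one point is
horizontal throughout, and it projects to a geodesic.
\item\label{R2} For basic $f$, the form $\nabla^2f$ restricted to $\Hor$ is the
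Hessian of $f$ on $B$.
\item\label{R3} For horizontal fields $Y,Z$, the curvature
$\ip{R^B(Y,Z)Z}{Y}$ is three times the squared norm of the component of
$\nabla_YZ$ orthogonal to $\Hor$.
\end{enumerate}

\begin{lemma}\label{lem:jacobian}
Let $f$ be basic near a level $N$. For small $s$, the map
$y\mapsto y+s\nabla f(y)$ is a diffeomorphism from $N$ onto a level, and its
Jacobian is constant on $N$. The Laplacian $\Delta f$ is basic.
\end{lemma}

\begin{proof}
Along $N$ we have $\nabla f=\nabla p$ for a linear combination $p$ of the $p_i$.
Put $y_s=y+s\nabla p(y)$ for $y\in N$. By \ref{R1} these segments project to the
same geodesic, so for small $s$ the points $y_s$ lie in one level. For $q\in\A$
the polynomial $s\mapsto q(y_s)$ is therefore independent of $y\in N$. In
particular this holds for the Gram matrix $G(s)$ of the $\nabla p_i(y_s)$, and
for $\pi(y_s)$.

Put $c(s)=G(s)^{-1}\frac{d}{ds}\pi(y_s)$. The segments are horizontal, so
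\begin{equation}\label{eq:inverse}
  \nabla p(y)=\sum_ic_i(s)\nabla p_i(y_s),\qquad
  y=y_s-s\sum_ic_i(s)\nabla p_i(y_s)
\end{equation}
for small $s$. These are rational identities, so they hold for every complex $s$
with $\det G(s)\ne0$.

Fix such an $s$ and extend the inner product bilinearly. Differentiating the
second identity along $N$ shows that $I+s\nabla^2p(y)$ is injective on
$T_yN\otimes\mathbb{C}$. Since $\pi(y_s)$ is constant on $N$, the image is
orthogonal to the $\nabla p_i(y_s)$. By dimension it is their orthogonal
complement, which is nondegenerate because $\det G(s)\neq0$.

Let $J_y(s)$ be the Gram determinant of the image under $I+s\nabla^2p(y)$ of an
orthonormal basis of $T_yN$. It is a polynomial of degree at most $2n$ with
$J_y(0)=1$, and we have shown that its roots are among the finitely many roots
of $\det G$. There are only finitely many such polynomials. As $N$ is connected,
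$J_y$ does not depend on $y$.

For small real $s$, the map $y\mapsto y_s$ is an injective local diffeomorphism
between compact connected manifolds, with Jacobian $J_y(s)^{1/2}$. This proves
the first claim. Finally, the trace of $\nabla^2f$ on $T_yN$ is
$\frac12J_y'(0)$, and its trace on $\Hor$ is basic by \ref{R2}.
\end{proof}

\subsection{Affine functions on the space of levels}

Suppose that a basic function $u$ has zero Hessian on $B$. Its gradient is then
parallel on $B$, so $R^B(\cdot,\cdot)\nabla u=0$. By \ref{R2} and \ref{R3},
\begin{equation}\label{eq:flat}
  (\nabla^2u)\,\Hor=0 .
\end{equation}
Since $y\in\Hor(y)$, it follows that $\ip{\nabla u(y)}{y}-u(y)$ is constant on
the tube. We call $u$ \emph{flat} if this constant is zero.

Let $\bar h(y)$ be the mean of $h$ over the level through $y\in\Omega$.

\begin{lemma}\label{lem:average}
The function $\bar h$ is flat on every tube.
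\end{lemma}

\begin{proof}
By \eqref{eq:inverse}, short horizontal segments are integral curves of
time-dependent null fields. So $\partial h$ is constant on them, by
Lemma~\ref{lem:null}(b). For $y$ in a level $N$, the function
$\xi\mapsto h(y+\sum_i\xi_i\nabla p_i(y))$ is therefore affine near
$0\in\Real^k$. By Lemma~\ref{lem:jacobian}, its mean over $y\in N$ is the value
of $\bar h$ at the level reached. Thus $\bar h$ is affine in normal coordinates
about every point of $B$, so it is smooth with zero Hessian. Varying $\xi_1$
alone gives $\bar h((1+\xi_1)y)=(1+\xi_1)\bar h(y)$.
\end{proof}

A flat function on a tube is determined by its gradient at one point. So the
germs of flat functions along a level form a space of dimension at most $k$,
they are all defined on a common tube, and this dimension is lower
semicontinuous in the level. Call a level \emph{generic} if the dimension is
constant nearby. Generic levels fill a dense open subset of $\Omega$.

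Take a tube around a generic level, small enough that the space $\Phi$ of flat
functions on it contains every flat germ along each of its levels. Define
\[
  \F(y)=\{\nabla u(y):u\in\Phi\},\qquad
  \E(y)=\sum_{u\in\Phi}\operatorname{range}\nabla^2u(y).
\]
Then $\F(y)\subseteq\Hor(y)$, and $\E(y)\perp\Hor(y)$ by \eqref{eq:flat}.

\begin{lemma}\label{lem:split}
The subspace $\X'=\F(y)\oplus\E(y)$ is the same for all $y$ in the tube. For
$u\in\Phi$, the eigenvalues of $\nabla^2u$ are constant on levels.
\end{lemma}

\begin{proof}
Let $u\in\Phi$. By \eqref{eq:flat}, $\det(I+s\nabla^2u)$ is the Jacobian in
Lemma~\ref{lem:jacobian} for $f=u$. This proves the second claim.

Fix $y$. By \eqref{eq:flat} and Lemma~\ref{lem:commute}, the Hessians of all
basic functions preserve the range of $\nabla^2u(y)$ and commute on it. Let
$(e_j)$ be a common orthonormal eigenbasis of that range, and let
$\kappa_j\ne0$ be the corresponding eigenvalues of $\nabla^2u(y)$. The vector
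$e_j$ is tangent to the level, and the gradient of a basic $f$ along the level
is determined linearly by $\nabla f(y)$. So there are $\eta_j\in\Hor(y)$ with
\begin{equation}\label{eq:eta}
  \nabla^2f(y)\,e_j=\ip{\eta_j}{\nabla f(y)}\,e_j
  \quad\text{for all basic }f.
\end{equation}
Taking $f=p_1$ gives $\ip{\eta_j}{y}=1$.

We claim that $\eta_j\in\F(y)$. Let $f$ be a small linear combination of the
$p_i$. By \ref{R1} and \eqref{eq:flat},
$\nabla u(z+\nabla f(z))=\nabla u(z)$ for $z$ near $y$. Differentiating gives
\[
  \nabla^2u\big(y+\nabla f(y)\big)=\nabla^2u(y)\big(I+\nabla^2f(y)\big)^{-1}.
\]
So for small $\xi\in\Hor(y)$, the reciprocals of the nonzero eigenvalues of
$\nabla^2u(y+\xi)$ are
\[
  w_j(y+\xi)=\frac{1+\ip{\eta_j}{\xi}}{\kappa_j}.
\]
Extend each $w_j$ to a basic function near the level of $y$. By the second
claim, the $w_j$ list the reciprocal nonzero eigenvalues throughout that
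neighborhood.

The same computation at any other point shows that, along a short geodesic from
that point, this list consists of finitely many affine functions. The smooth
function $w_j$ agrees with one of them along a sequence tending to the starting
point, so its second derivative vanishes there. Hence $w_j$ has zero Hessian on
$B$. Also $\nabla w_j(y)=\eta_j/\kappa_j$, which gives
$\ip{\nabla w_j(y)}{y}=w_j(y)$. So $w_j$ is flat, and the claim follows.

Inner products of gradients of flat functions are constant. Choose a basis
$u_1,\dots,u_r$ of $\Phi$ with orthonormal gradients, and put
$\rho=\frac12\sum_iu_i^2$. For our fixed $y$, let
$\hat u=\sum_iu_i(y)\,u_i\in\Phi$. Then
\[
  \nabla^2\rho(y)=\sum_i\nabla u_i(y)\nabla u_i(y)^T+\nabla^2\hat u(y).
\]
Because $u_i(y)=\ip{\nabla u_i(y)}{y}$, the vector $\nabla\hat u(y)$ is the
projection of $y$ onto $\F(y)$. The claim and \eqref{eq:eta} give
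$\nabla^2\hat u(y)e_j=\ip{\eta_j}{y}e_j=e_j$. This holds for the eigenvectors
belonging to every $u\in\Phi$, so $\nabla^2\hat u(y)$ is the orthogonal
projection onto $\E(y)$. Thus $\nabla^2\rho(y)$ is the orthogonal projection
onto $\F(y)\oplus\E(y)$, at every $y$ in the tube.

The derivative of a family of projections maps range to kernel and kernel to
range. So the symmetric trilinear form $\nabla^3\rho$ vanishes whenever two of
its arguments lie in the range, or two lie in the kernel. Among three arguments
taken from these two subspaces, this always happens. Hence $\nabla^3\rho=0$ and
the projection is constant.
\end{proof}

\subsection{The isoparametric factor}

\begin{proof}[Proof of Proposition~\ref{prop:existence}]
Fix $y_0$ in a generic level $N$. Let $\X'$ be as in Lemma~\ref{lem:split}, let
$\X''$ be its orthogonal complement, and let $\Pi',\Pi''$ be the two
projections. Put $r=\dim\Phi$. On the tube,
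\begin{equation}\label{eq:hor-split}
  \Hor(y)=\F(y)\oplus(\Hor(y)\cap\X''),\qquad \Hor(y)^\perp\cap\X'=\E(y).
\end{equation}

\emph{Step 1: the system.} The restriction of $\Pi''$ to $N$ has constant rank,
and the kernel of its derivative is $\E$. So the component $L$ of
$\{y'\in\X':y'+\Pi''y_0\in N\}$ through $\Pi'y_0$ is a compact manifold with
tangent spaces $\E$. The norm is constant on it. The fields $\nabla u_i$,
together with a basis of $\X''$, form a normal frame. This frame is parallel
because $\nabla^2u_i$ takes values in $\E$. The shape operators have constant
eigenvalues by Lemma~\ref{lem:split}. So $L$ defines a spectral system. We have
$\Sigma=\Sigma'\oplus\X''$, where $\dim\Sigma'=r$ and $\Roots\subset\Sigma'$.

Write $\Sigma'(y)\oplus\X''$ for the section through $y\in\Xreg$. Every $y$ near
$y_0$ is reached from $L+\Pi''y_0$ by a short step in $\F$ and a short step in
$\X''$. Neither step changes the $\nabla u_i$. Hence $\Sigma'(y)=\F(y)$ near
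$y_0$.

\emph{Step 2: from the tube to the whole space.} Let $\mathcal{I}$ be the set of
spectral polynomials that depend only on $\Pi'y$. By \ref{S3} their gradients
span $\Sigma'(y)$ at each $y\in\Xreg$. Let $p$ range over $\A$ and $q$ over
$\mathcal{I}$. Near $y_0$, \eqref{eq:hor-split} gives
\[
  \operatorname{rank}\{\nabla p,\nabla q\}\le k,\qquad
  \operatorname{rank}\{\Pi'\nabla p,\nabla q\}\le r,\qquad
  \operatorname{rank}\{\Pi''\nabla p\}\le k-r .
\]
These conditions are polynomial identities, so they hold on all of $\X$.

By the second, $\nabla p$ is normal to the leaves in $\Xreg$. So every $p\in\A$
is spectral. A point outside $\Xreg$ has the form $\iota_\omega a$ with
$a\perp\alpha$ for some $\alpha\in\Roots$. There \eqref{eq:gradient} and
$W$-invariance put $\Pi'\nabla p$ in $\iota_\omega(\Sigma'\cap\alpha^\perp)$.
With the third condition this gives $\dim\Hor<k$, so $\Omega\subseteq\Xreg$. The
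first condition now yields
\begin{equation}\label{eq:sandwich}
  \Sigma'(y)\subseteq\Hor(y)\subseteq\Sigma'(y)\oplus\X''
  \qquad(y\in\Omega).
\end{equation}
In particular $\nabla\ell_b$ is null on $\Omega$ for $b\in\Sigma'$. It remains to
treat $b\in\X''$, that is, to show that $(\nabla^2h)\Pi''=0$ on $\Omega$.

\emph{Step 3: $\X'$ does not depend on the generic level.} For $b\in\Sigma'$ the
function $\ell_b$ is basic and is affine on horizontal segments, by
\eqref{eq:sandwich}. It is homogeneous, so it is flat on every tube. Let
$\tilde\X'$ be the subspace obtained from another generic level. On its tube we
get $\Pi'y\in\Sigma'(y)\subseteq\tilde\X'$. The tube is open, so
$\X'\subseteq\tilde\X'$, and by symmetry the two are equal. By
Lemma~\ref{lem:average}, $\nabla\bar h\in\X'$ on all generic levels, and
therefore on $\Omega$.

\emph{Step 4: convexity.} Let $\Delta''=\tr(\Pi''\nabla^2)$. The function
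$\rho=\frac12\norm{\Pi'y}^2$ is basic by \eqref{eq:sandwich}. The identity
\[
  2\tr(\Pi'\nabla^2f)=\Delta\ip{\nabla\rho}{\nabla f}
  -\ip{\nabla\rho}{\nabla\Delta f}
\]
and Lemma~\ref{lem:jacobian} show that $\Delta''f$ is basic whenever $f$ is. Let
$f\ge0$ be basic with compact support in a tube. The Jacobian of $\pi$ in the
coarea formula is the basic function $\sqrt\delta$, so
\[
  \int f\,d(\Delta''h)=\int h\,\Delta''f=\int\bar h\,\Delta''f
  =\int f\,\Delta''\bar h=0 .
\]
The measure $\Delta''h$ is nonnegative, so it vanishes on $\Omega$. Since
$\nabla^2h$ is positive semidefinite, $(\nabla^2h)\Pi''=0$ there.
\end{proof}

\section{The shape of the penalty}\label{sec:shape}

We now know that $h$ is piecewise linear on each section. Its slopes could still
vary from one section to another, and on a round block they do. In higher rank
only a global linear function can produce such variation. This resembles the
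theorem of \citet{gleason}, which also fails for $2\times2$ matrices.

\begin{lemma}\label{lem:rigid}
Consider a spectral system consisting of one block $\X_1$ of rank at least two.
Let $g$ be locally Lipschitz on $\Xreg$, with $|g(y)|\le M\norm{y}$ and mean zero
on each leaf. If $(\nabla^2g)\nabla\ell_b=0$ on $\Xreg$ for all $b\in\Sigma$,
then $g$ is linear.
\end{lemma}

\begin{proof}
Write $K=\nabla^2g$. By Lemma~\ref{lem:commute}, $K$ commutes with each
$\nabla^2\ell_b$. Near any point we can choose $b$ so that the coefficients in
\eqref{eq:ell} are distinct and nonzero. Hence $K$ commutes with every
$\Pi_\alpha$. Put $\tau_\alpha=\tr(\Pi_\alpha K)$, so that
$\Delta g=\sum_\alpha\tau_\alpha$.

Let $(e_j)$ be a local orthonormal frame of $E_\alpha$, and let $v$ be a local
vector field in $E_\beta$ with $\beta\ne\alpha$. The product rule and the
symmetry of $\nabla^3g$ give
\[
  \partial_v\tau_\alpha=2\sum_jK(\nabla_ve_j,e_j)
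  +\sum_j\Big(\partial_{e_j}\big[K(e_j,v)\big]
  -K(\nabla_{e_j}e_j,v)-K(e_j,\nabla_{e_j}v)\Big).
\]
The first sum vanishes because $K$ is symmetric and block diagonal, while
$\ip{\nabla_ve_j}{e_l}$ is antisymmetric in $j,l$. Next, $K(e_j,v)=0$. Finally,
the spheres tangent to $E_\alpha$ are totally geodesic in the leaves, so
$\ip{\nabla_{e_j}e_l}{v}=-\ip{e_l}{\nabla_{e_j}v}=0$. This removes the last two
terms. Thus $\tau_\alpha$ has zero derivative along $E_\beta$ for every
$\beta\ne\alpha$.

Since $W$ is irreducible of rank at least two, some $\beta\ne\alpha$ is not
orthogonal to $\alpha$. Use the coordinates $(\omega,a)$. The distribution
$\tau_\alpha$ is constant along the spheres tangent to $E_\beta$, so it is
invariant under their antipodal map $\sigma_\beta$. That map sends $E_\alpha$ to
some $E_\gamma$ with $\gamma\ne\alpha$. Hence $\tau_\alpha$ also has zero
derivative along $E_\alpha$. It follows that $\Delta g$ depends on $a$ alone.

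Let $\chi$ be a spectral test function supported in $\Xreg$. By \eqref{eq:ell},
$\Delta\chi$ is spectral, and so $\int g\,\Delta\chi=0$. Therefore $\Delta g=0$
on $\Xreg$. By \ref{S2} the complement of $\Xreg$ is a closed polar set, which is
removable for locally bounded harmonic functions \citep[Chapter 5]{armitage}. So
$g$ extends to an entire harmonic function with $|g(y)|\le M\norm{y}$, and such a
function is linear.
\end{proof}

\begin{proposition}\label{prop:shape}
Take any spectral system and a nonzero spectral polynomial $\delta$. If every
$\nabla\ell_b$ is null on $\Xreg\cap\{\delta\ne0\}$, then $h$ has a normal form
with this system.
\end{proposition}

\begin{proof}
Let $\rho(a)=\int_Lh(\iota_\omega a)\,d\omega$. This function is sublinear and
$W$-invariant on $\Sigma$. The semialgebraic set
$\{a\in\Sigma_{++}:\delta(a)\neq0\}$ is dense in $\Sigma_{++}$ and has finitely
many components. Let $Q$ be one of them.

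\emph{Step 1: separating the blocks.} By Lemma~\ref{lem:null}(b), $\partial h$ is
constant on $\iota_\omega Q$. So
\[
  h(\iota_\omega a)=\ip{z(\omega)}{a}\qquad(a\in Q)
\]
for some $z:L\to\Sigma$, which is Lipschitz because $Q$ contains a basis of
$\Sigma$. Thus $\rho(a)=\ip{\bar z}{a}$ on $Q$, where $\bar z$ is the mean of
$z$.

If $z$ is differentiable at $\omega$, then $h$ is differentiable on
$\iota_\omega Q$ with a constant gradient $Z(\omega)$. The chain rule and
\ref{S1} give
\begin{equation}\label{eq:dz}
  \iota_\omega^TZ(\omega)=z(\omega),\qquad
  dz(v)=\ip{Z(\omega)}{v}\,\alpha\quad(v\in E_\alpha).
\end{equation}
Each $\alpha$ lies in the same block as $E_\alpha$. Hence the component $z_0$ is
constant, and for $i\ge1$ the component $z_i$ depends only on $\omega_i\in L_i$.

On the regular set of $\X_i$ define
$g_i(\iota_{\omega_i}a_i)=\ip{z_i(\omega_i)-\bar z_i}{a_i}$, for all $a_i$ in the
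open chamber. This function is positively homogeneous and has mean zero on
leaves. By \eqref{eq:dz}, its gradient almost everywhere is independent of
$a_i$, so $(\nabla^2g_i)\nabla\ell_b=0$. If the block has rank at least two,
Lemma~\ref{lem:rigid} shows that $g_i$ is linear. If it is round, $g_i$ extends
continuously to $0$. We have
\begin{equation}\label{eq:pieces}
  h(y)=\sum_{i\ge1}g_i(y_i)+\rho(\lambda(y))\quad\text{on }\lambda^{-1}(Q).
\end{equation}

\emph{Step 2: gluing.} Suppose that the closures of two components meet at
$a\in\Sigma_{++}$. By continuity, the two sums $\sum_ig_i$ agree on the leaf
$L_a$, which is a product of leaves of the blocks. Integrating out all other
blocks shows that the two functions $g_i$ agree on the $i$th factor. They then
agree on $\X_i$: by homogeneity if the block is round, and otherwise because the
factor spans $\X_i$. Since $\Sigma_{++}$ is connected, the $g_i$ do not depend on
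$Q$. By continuity \eqref{eq:pieces} holds on $\X$.

\emph{Step 3: making each term convex.} For a round block, let $a_i\in\Real$ be
its coordinate on $\Sigma$, so that $a_i=\norm{y_i}$ at $\lambda(y)$. Let $m_i$
be the smallest value of $\partial\rho/\partial a_i$ over the components $Q$.
Take a component attaining it and hold the other blocks fixed. Then
$g_i(y_i)+m_i\norm{y_i}$ differs from $h$ by a constant on a spherical shell. By
homogeneity this function is convex on every line missing the origin. Since
$\dim\X_i\ge2$, it is convex by continuity, so it equals some $h_{C_i}$.

The remainder $\rho(a)-\sum_im_i|a_i|$ is even in each round coordinate. Where
all these coordinates are nonnegative, it is convex and nondecreasing in each of
them. So it is convex on $\Sigma$. It is $W$-invariant and is linear on finitely
many open sets with dense union. Hence it equals $h_P$ for a $W$-invariant
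polytope $P$. The linear $g_i$ supply the term $\ip{c}{\cdot}$.
\end{proof}

The last ingredient concerns the polyhedral term. Its proof is in
Appendix~\ref{sec:proofs}.

\begin{lemma}\label{lem:edge}
Fix any normal form of $h$, and let $\phi$ be a spectral regular generator. If
$\nabla\phi$ is null near $0$, then $\phi$ satisfies the edge condition. If
$\phi$ satisfies the edge condition, then it is reducible.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Propositions~\ref{prop:existence} and~\ref{prop:shape} give a normal form for
which all members of $\A$ are spectral. Lemmas~\ref{lem:faces}
and~\ref{lem:null}(a) show that (a) implies (b).

Assume (b). By Lemma~\ref{lem:null}(c) the homogeneous terms of $\phi$ lie in
$\A$. So the functions $\phi\circ\iota_\omega$, $\omega\in L$, agree near $0$.
They are regular generators on $\Sigma$, hence equal, and $\phi$ is spectral.
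Lemma~\ref{lem:edge} now gives (c). It also shows that (c) implies (a), and it
gives the final statement.
\end{proof}

\section{Consequences}\label{sec:consequences}

The theorem can be used in two directions. Given a model, we close its cumulants
under \eqref{eq:closed} and read off the possible penalties. Given a penalty, we
solve $(\nabla^2h)\nabla\phi=0$ and read off the possible models.

\subsection{Independent observations and trend filtering}

\begin{corollary}\label{cor:iid}
Let $f$ be a regular generator on $\Real$ that is not quadratic, and let
$\phi(\theta)=\sum_{i=1}^nf(\theta_i)$. Let $C$ be compact and convex. Then
$\phi$ is reducible for $h_C$ if and only if $C$ is a polytope, each of whose
edges is parallel to a vector of one of the forms
\[
  e_i-e_j;\qquad e_i\ \text{ if }f'(0)=0;\qquad
  e_i+e_j\ \text{ if $f$ is even}.
\]
\end{corollary}

\begin{proof}
Let $s_k=\sum_i\theta_i^k$. If $\phi$ is reducible, then $s_k\in\A$ for some
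$k\ge3$. By \eqref{eq:closed}, $\A$ contains $s_{2+j(k-2)}$ for all $j\ge0$. By
the Vandermonde determinant, the first $n$ of these have independent gradients
at a generic point. So the system in Theorem~\ref{thm:main} has rank $n$. It is
trivial, and $C$ is a polytope.

For an edge $v$, the edge condition says that $\sum_iv_if'(\theta_i)=0$ on
$v^\perp\cap\Theta$. If $v$ has one nonzero entry, this means $f'(0)=0$.
Otherwise, differentiating along $v^\perp$ gives $f''(\theta_i)=f''(\theta_j)$
there whenever $v_iv_j\ne0$. With three or more nonzero entries, $\theta_i$ and
$\theta_j$ vary independently, so $f''$ would be constant. With two, we get
$f''(s)=f''(\gamma s)$ near $0$, where $\gamma=-v_i/v_j$. This also makes $f''$
constant unless $\gamma=\pm1$. For $\gamma=1$ the condition always holds, and for
$\gamma=-1$ it says that $f'$ is odd.
\end{proof}

For the Poisson and Bernoulli models $f'(0)\ne0$, so only the edges $e_i-e_j$
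remain. The polytopes with these edges are the submodular base polytopes
\citep[Theorem 17.1]{fujishige}. Thus either model alone forces the conclusion
that \citet{kruglyak} and \citet{kirisits} drew from all separable losses
together. The zonotope of trend filtering, with differences of order two or more,
has edges with at least three nonzero entries. So no nonquadratic $f$ is
reducible for trend filtering.

Weights are handled by the inner product $\sum_iw_ix_iy_i$. For
$\phi=\sum_iw_if(\theta_i)$ and the fused lasso, the edge condition reads
$f'(\theta_j)=f'(\theta_{j+1})$ when $\theta_j=\theta_{j+1}$. It always holds,
although $\phi$ need not be invariant under any reflection.

\subsection{Matrix models}

\begin{corollary}
Let $\X$ be the symmetric $d\times d$ matrices with $d\ge3$, and let
$\phi(\theta)=\tr f(\theta)$ with $f$ as in Corollary~\ref{cor:iid}. Then $\phi$
is reducible for a finite sublinear $h$ if and only if
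$h(\theta)=\ip{c}{\theta}+h_P(\lambda(\theta))$, where $\lambda$ lists the
eigenvalues and $P$ is a permutation invariant polytope with edges as in
Corollary~\ref{cor:iid}.
\end{corollary}

\begin{proof}
If $\phi$ is reducible, then as before $\A$ contains $\tr\theta^{2+j(k-2)}$ for
$0\le j<d$ and some $k\ge3$. Their gradients span the sections of the eigenvalue
system wherever their Gram determinant $\delta$ is nonzero. So
Proposition~\ref{prop:shape} applies to this system, which has no round block.
The last statement of Theorem~\ref{thm:main} and the preceding computation of the
edge condition finish the proof.
\end{proof}

For $f=\exp$, the function $h_P$ must be linear on the chamber. The only finite
sublinear penalties that work are then
$\ip{c}{\theta}+\sum_iw_i\lambda_i(\theta)$, with $w_1\ge\dots\ge w_d$ and the
eigenvalues in decreasing order.

\subsection{Generalized group lasso and convex clustering}

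The next result answers, for regular generators, the question about group
penalties raised in the discussion of \citet{vu-b}.

\begin{corollary}
Let $h(\theta)=\sum_j\norm{D_j\theta}$, and let $V_j\neq\{0\}$ be the row space
of $D_j$. A regular generator $\phi$ is reducible if and only if, for each $j$,
\begin{enumerate}[label=(\alph*)]
\item $\nabla\phi\perp V_j$ on $V_j^\perp\cap\Theta$, when $\dim V_j=1$;
\item $\phi$ is invariant under the orthogonal group of $V_j$, when
$\dim V_j\ge2$.
\end{enumerate}
\end{corollary}

\begin{proof}
The Hessians of the summands are positive semidefinite, so a field is null for
$h$ exactly when it is null for each summand. By Theorem~\ref{thm:main} we may
treat the summands separately. Case (a) is the edge condition for a segment.

In case (b), Lemma~\ref{lem:faces}(c) forces the projections of
$\nabla\phi(\theta)$ and $\theta$ onto $V_j$ to be parallel. Spheres in $V_j$ are
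connected, so $\phi$ is invariant near $0$, and hence everywhere. Conversely, an
invariant $\phi$ is spectral for the system whose only block besides $\X_0$ is
the round block $V_j$. The summand has a normal form there with $P=\{0\}$.
\end{proof}

Consider convex clustering, where $\theta_u\in\Real^d$ with $d\ge2$ and
$h=\sum\norm{\theta_u-\theta_v}$ is summed over a nonempty set of edges. If
$\phi=\sum_uf(\theta_u)$ is reducible, then $\nabla f(a)-\nabla f(b)$ is always
parallel to $a-b$. So $\nabla^2f$ is a multiple of the identity at each point.
The multiple is constant by the symmetry of third derivatives. Only the spherical
Gaussian model remains.

\subsection{Reductions that come from no group}

Take a system from Example~\ref{ex:clifford} whose leaves are not orbits. Let
$C=\conv L$, so that $h_C=\ell_{\omega_0}$ and $P=\conv(W\omega_0)$. Let $\phi$
be \eqref{eq:convexify} with $p=F$. The edges of $P$ are parallel to members of
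$\Roots$, so the edge condition follows from $W$-invariance, and $\phi$ is
reducible.

Suppose that a compact orthogonal group $G$ explained this in the sense of
\citet[Theorem 3.6]{vu-b}. Then $\phi$ would be $G$-invariant, and every
$G$-invariant regular generator would be reducible. By \eqref{eq:convexify}, all
$G$-invariant polynomials would lie in $\A$. By \eqref{eq:ell} the kernel of
$\nabla^2h_C$ on $\Xreg$ is exactly the section, so these polynomials would be
spectral. Invariant polynomials separate orbits, so each leaf would lie in one
orbit. But $G$ preserves $F$ and the norm, so the leaves would be orbits. This is
a contradiction.

\subsection{Changing the least squares penalty}

We might hope to obtain more reductions by using a different penalty in the least
squares problem, possibly one that is not sublinear.

\begin{proposition}\label{prop:other-penalty}
Let $h$ be finite and sublinear, let $\phi$ be a regular generator, and put
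$\mu=\nabla\phi(0)$. There is a proper closed convex function $g$ such that
\[
  \nabla\phi(\theta)=\argmin_y\ \tfrac12\norm{x-y}^2+g(y)
  \quad\text{whenever }\theta\in T_1(x)
\]
if and only if $\phi-\ip{\mu}{\cdot}$ is reducible for $h$.
\end{proposition}

\begin{proof}
If the centered generator is reducible, take $g=h(\cdot-\mu)$. Conversely, given
$g$, the conditions \eqref{eq:kkt} imply
$\partial h(\theta)\subseteq\partial g(\nabla\phi(\theta))$. So
$\nabla g\circ\nabla\phi=\nabla h$ almost everywhere on $\Theta$.
Differentiating shows that $\nabla^2h\,(\nabla^2\phi)^{-1}$ is symmetric, so
$\nabla^2h$ commutes with $\nabla^2\phi$. The field $\theta$ is null, and
therefore so is $\nabla^2\phi(\theta)\theta$. Its homogeneous terms are
$(j-1)\nabla\phi_j$, where $\phi_j$ is the term of degree $j$ in $\phi$. By
Lemma~\ref{lem:null}(c), $\phi_j\in\A$ for $j\ge2$. Now apply
Theorem~\ref{thm:main}.
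\end{proof}

\subsection{Changing the reference model}

We might also hope that some other model is a better starting point than the
Gaussian. Call regular generators $\phi_1,\dots,\phi_k$ with a common gradient
$\mu$ at the origin \emph{independent} if the gradients of their conjugates are
linearly independent at generic points near $\mu$. Write $T^i_t$ for the
estimator with generator $\phi_i$. Say that $\phi_1$ \emph{serves} the family if
there are maps $R_i$ such that $T^i_t(x)=R_i(\theta)$ whenever $t>0$ and
$\theta\in T^1_t(x)$. A linear change of variables, applied to the penalty as
well, makes $\nabla^2\phi_1(0)=I$.

\begin{theorem}\label{thm:other-loss}
Let $h$ be finite and sublinear, and let $r$ be the rank of the system
constructed for Theorem~\ref{thm:main}. If $\nabla^2\phi_1(0)=I$ and $\phi_1$
serves an independent family $\phi_1,\dots,\phi_k$, then $k\le r$. Equality is
attained by a family with $\phi_1=\frac12\norm{\cdot}^2$.
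\end{theorem}

The proof is in Appendix~\ref{sec:proofs}. In particular, a reduction between two
independent models, neither of them Gaussian, is possible only if the penalty has
a normal form of rank at least two in the inner product given by the Fisher
information of the first model at the origin.

\section{Discussion}\label{sec:discussion}

Theorem~\ref{thm:main} separates what is essential in the group explanation of
the least squares reduction from what is not. Constancy along an isoparametric
family is forced by the curvature of the penalty. Invariance under the
reflections attached to the edges is only one way to meet a Neumann condition. We
close with the three assumptions on which the result rests.

\paragraph{Hard constraints}
The penalty must be finite. Let $n\geq3$, let $K$ be a circular cone whose
boundary lies in the quadric $q=0$, and let $h$ be the convex indicator of $K$.
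For any polynomial $p$, let $\phi$ be \eqref{eq:convexify} applied to $q^2p$.
Then $\nabla\phi$ is a homeomorphism of $\X$ that maps each ray of the quadric
onto itself. So it preserves $K$ and its normal cones, and \eqref{eq:plugin}
follows from \eqref{eq:kkt}. These generators are all spectral only for the
trivial system, yet $K$ is not polyhedral. We do not have a classification that
includes constraints.

\paragraph{Smooth generators}
Analyticity cannot be weakened to smoothness. Let $C$ have a vertex whose normal
cone has interior, without being a polytope. Every small smooth perturbation of
$\frac12\norm{\theta}^2$ supported in a ball inside that cone satisfies
Lemma~\ref{lem:faces}(c). No nontrivial system makes all these perturbations
spectral.

\paragraph{Domains that exclude the origin}
We obtained polynomials by expanding $\phi$ at the point where the penalty is
centered. The log-determinant generator for precision matrices is infinite there,
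so it is not covered. Whether a similar classification holds for such barrier
generators is open.

\appendix
\section{Additional proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:faces}}

A point $\theta\in\Theta$ lies in the right side of \eqref{eq:plugin} if and only
if $\nabla\phi(\theta)=U_t(x)$. By \eqref{eq:kkt} this means
$x-\nabla\phi(\theta)\in t\,\partial h(\nabla\phi(\theta))$. It lies in the left
side if and only if $x-\nabla\phi(\theta)\in t\,\partial h(\theta)$. Since $x$ is
arbitrary, (b) for any one $t$ is equivalent to (c). Clearly (b) implies (a).

Assume (a), and let $\theta\in R(y)$. For $z\in\partial h(y)$ we have
$U_t(y+tz)=y$. Hence $y-\nabla\phi(\theta)+tz\in t\,\partial h(\theta)$ for all
$t>0$. Since $C$ is bounded, letting $t\to0$ gives $\nabla\phi(\theta)=y$. It
then follows that $\partial h(y)\subseteq\partial h(\theta)$.

Now take any $\theta\in\Theta$ and $z\in\partial h(\theta)$, and put
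$x=\nabla\phi(\theta)+z$. Then $\theta\in T_1(x)=R(U_1(x))$. By what we just
showed, $U_1(x)=\nabla\phi(\theta)$ and
$\partial h(\nabla\phi(\theta))\subseteq\partial h(\theta)$. Also
$z=x-U_1(x)\in\partial h(\nabla\phi(\theta))$. This proves (c). \qed

\subsection{Proof of Lemma~\ref{lem:null}}

(a) The normal cones of $C$ are convex cones. So
$\partial h(\theta)\subseteq\partial h(\theta+sY(\theta))$ for $s\ge0$. Locally,
and for small $s$, the map $\Psi_s=\mathrm{id}+sY$ is a diffeomorphism, and thus
$\nabla h\circ\Psi_s=\nabla h$ almost everywhere. The derivative of the left side
at $s=0$, as a distribution, is $(\nabla^2h)Y$.

(b) Let $\Psi_s$ be the local flow of the null fields $Y_s$. Then
$\frac{d}{ds}(\nabla h\circ\Psi_s)=((\nabla^2h)Y_s)\circ\Psi_s=0$ as
distributions. Apply \eqref{eq:ae}.

(c) Since $\nabla h$ is invariant under dilations, the field
$Y(s\theta)=\sum_js^jY_j(\theta)$ is null on a fixed small ball for $0<s\le1$.
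The series converges uniformly there, so each coefficient $Y_j$ is null on the
ball. By homogeneity it is null on $\X$. \qed

\subsection{Proof of Lemma~\ref{lem:commute}}

Write $K,F,G$ for the Hessians of $u,f,g$. Differentiate $K\nabla f=0$ and use
the symmetry of third derivatives to get $\partial_{\nabla f}K=-KF$. The left
side is symmetric, so $KF=FK$. The same holds for $g$.

Let $u$ be smooth. Differentiate $KF=FK$ along $\nabla g$. With
$S=\partial_{\nabla g}F$, this gives $[K,S]=K[G,F]$. Call this matrix $Z$. The
right side commutes with the symmetric matrix $K$, so
$\tr(Z^TZ)=\tr(Z^T[K,S])=\tr([Z^T,K]S)=0$. \qed

\subsection{Proof of Lemma~\ref{lem:edge}}

Suppose that $\nabla\phi$ is null near $0$. By \eqref{eq:gradient},
$\iota_\omega$ maps integral curves of $\nabla\psi$ to integral curves of
$\nabla\phi$. By Lemma~\ref{lem:null}(b), the subdifferential of the sublinear
function $h\circ\iota_\omega$ is constant on these curves near $0$. This function
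is $h_P$ plus a finite convex function.

Let a small $a\in\Sigma$ expose an edge of $P$ with direction $e$. The
subdifferential at $a$ then contains a segment parallel to $e$. A point is
orthogonal to the difference of any two subgradients of a sublinear function at
that point. So the curve through $a$ stays in $e^\perp$, and
$\ip{e}{\nabla\psi(a)}=0$. Such points $a$ form a nonempty open subset of
$e^\perp$, and analyticity gives \eqref{eq:edge}.

Conversely, assume the edge condition. By $W$-invariance, \eqref{eq:edge} also
holds for $e\in\Roots$. Let $e$ be an edge direction or a member of $\Roots$. The
map $\nabla\psi$ is a diffeomorphism onto an open convex set, so the zero set of
$\ip{e}{\nabla\psi}$ is a connected hypersurface. It contains
$e^\perp\cap\dom\psi$ as a nonempty open and closed subset, and therefore equals
it. Since $\nabla^2\psi(0)$ is positive definite, $\ip{e}{\nabla\psi(a)}$ has the
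sign of $\ip{e}{a}$ throughout $\dom\psi$.

So $a$ and $\nabla\psi(a)$ always lie in the same cell of the arrangement of all
these hyperplanes. On an open cell inside $\Sigma_{++}$ the function $h_P$ is
linear. By \eqref{eq:normal} and \eqref{eq:ell},
$a\mapsto\partial h(\iota_\omega a)$ is constant on that cell. With
\eqref{eq:gradient}, this gives
$\partial h(\nabla\phi(\theta))=\partial h(\theta)$ for almost all
$\theta\in\Theta$. By \eqref{eq:ae} it holds for all $\theta\in\Theta$, and
Lemma~\ref{lem:faces} applies. \qed

\subsection{Proof of Theorem~\ref{thm:other-loss}}

Let $\theta$ be near $0$, $y=\nabla\phi_1(\theta)$, and $z\in\partial h(\theta)$.
Then $\theta\in T^1_t(y+tz)$ for all $t>0$. The set $T^i_t(y+tz)$ is nonempty,
because $\phi_i-\ip{y}{\cdot}$ is coercive and $h-\ip{z}{\cdot}\ge0$. By
assumption its element $\theta'$ depends on neither $t$ nor $z$. Letting $t\to0$
in \eqref{eq:kkt} gives $\nabla\phi_i(\theta')=y$, and then
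$z\in\partial h(\theta')$. By Lemma~\ref{lem:null}(a), the fields
$\nabla\phi_i^*\circ\nabla\phi_1$ are null near $0$.

Let $\Psi(v)=(\phi_1^*(\mu+v),\dots,\phi_k^*(\mu+v))$. For a polynomial $F$ on
$\Real^k$, put $f=F\circ\Psi$. The field $\nabla f(\nabla\phi_1(\theta)-\mu)$ is
null near $0$, and $\nabla\phi_1(\theta)-\mu=\theta+O(\norm{\theta}^2)$. By
Lemma~\ref{lem:null}(c), the lowest homogeneous term of $f$ lies in $\A$.

Write $\ord$ for the order of vanishing at $0$. By independence, some $k\times k$
minor of the Jacobian of $\Psi$ has finite order $\nu$. Cramer's rule gives
$\ord((\partial_iF)\circ\Psi)\ge\ord(F\circ\Psi)-1-\nu$. If $F\neq0$ has degree
at most $d$, then one of its derivatives of order at most $d$ is a nonzero
constant. Hence $\ord f\le(\nu+1)d$.

So the functions $f$ with $\deg F\le d$ form a space of dimension
$\binom{d+k}{k}$. Their lowest terms span a space of the same dimension, which
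consists of spectral polynomials of degree at most $(\nu+1)d$. A spectral
polynomial is determined by its restriction to $\Sigma$, so this dimension is
$O(d^r)$. Letting $d\to\infty$ gives $k\le r$.

For equality, let $q(a)=\norm{a}^2\prod_e\ip{e}{a}^2$, where $e$ runs over the
unit edge directions of $P$ up to sign. This polynomial is $W$-invariant. For
each $W$-invariant polynomial $\psi$, apply \eqref{eq:convexify} to the
polynomial $(q\psi)\circ\lambda$. The result is spectral, satisfies the edge
condition, and has zero gradient at $0$. At a generic $\theta$, the gradients of
these generators, together with $\theta$, span the section. So we can choose
reducible generators $f_1=\frac12\norm{\cdot}^2,f_2,\dots,f_r$ with generically
independent gradients. Their conjugates $\phi_i=f_i^*$ are regular generators on
all of $\X$. They satisfy Lemma~\ref{lem:faces}(c) because the $f_i$ do, so least
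squares serves this family. \qed

\end{document}
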